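# Exact Updating Online Learning: When Can a Few Weights Keep Up with the SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

A new training example may change the optimal weight of every existing support vector, whereas double updating online learning revises only one of them. We ask for which kernels this economy costs nothing, in the sense that a bounded number of weight updates per trial maintains the exact SVM solution. For continuous, strictly positive definite kernels, we find a topological obstruction. With a hard margin, double updating is inexact on every domain that contains an arc, and a polyhedron admits a kernel needing boundedly many updates if and only if it is a graph. On a domain containing a disc, every such kernel can require $\Omega(T^2)$ weight changes in $T$ trials of the soft-margin SVM, and no fixed number of updates guarantees a constant fraction of the dual improvement of retraining. Among translation-invariant kernels that vanish at infinity, boundedly many updates suffice in exactly one case: the Laplace kernel on the line with a hard margin. In that case the number is three.

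**Keywords:** online learning, kernel method, support vector machines, incremental learning, topological methods

## 1. Introduction

Most kernel based online algorithms fix the weight of an example when it arrives. Zhao, Hoi and Jin (2011) pointed out that a new support vector should also affect the existing weights. Their Double Updating Online Learning algorithm (DUOL) therefore revises the weight of one *auxiliary example*, and thereby increases the dual SVM objective by more than a single update does. At the other extreme, retraining revises as many weights as optimality demands.

We study when these two approaches coincide. Is there a kernel for which one auxiliary example, or any fixed number of them, carries the entire influence of a new example? We call the largest number of SVM weights that one example can change, its own included, the **update number** of the kernel. It is the number of updates per trial needed to hold the exact SVM at all times, even with unlimited computation.

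One might hope to obtain a small update number by designing a sufficiently local kernel. The difficulty in ruling this out is that a general kernel offers no formula, smoothness or symmetry, and that the SVM constraints can freeze most weights. We avoid computing the weights. Instead, we move the instances and use topology to find a position in which all old weights must change together. For continuous, strictly positive definite kernels, we prove the following.

- If $m$ arcs meet at a point of the domain, one mistake can raise $m$ old hard-margin weights, in any prescribed proportions. The resulting lower bound $m+1$ on the update number is attained on a star.
- If the domain contains a disc, the soft-margin SVM can change $\Omega(T^2)$ weights in $T$ trials. Moreover, the best update of $k$ weights can achieve an arbitrarily small fraction of the improvement of retraining.
- Among normalized translation-invariant kernels vanishing at infinity, with weight bound $C>1$, only the hard-margin Laplace kernel on $\mathbb R$ has a finite update number.

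Section 2 discusses earlier work. Section 3 treats general kernels, and Section 4 treats translation-invariant ones. Section 5 describes limitations and open problems, and Section 6 concludes.

## 2. Related Work

The analysis of DUOL (Zhao et al., 2011) builds on the view of online learning as dual ascent (Shalev-Shwartz and Singer, 2007). It compares double updating with single updating, while our comparison is with retraining. Cauwenberghs and Poggio (2000) maintain the exact SVM under insertions, allowing all margin support vectors to move. Bordes et al. (2005) approximate it by pairwise updates. Gärtner et al. (2012) construct an SVM whose solution path has exponential complexity as the regularization parameter varies. These works do not determine the kernels for which an insertion has a sparse effect.

In Gaussian process prediction, the corresponding sparsity is called screening. Its approximate forms are well studied (Stein, 2011; Schäfer et al., 2021). Screening is exact for Markov processes, and Doob (1942) identified the exponential covariance as that of stationary Gaussian Markov processes. Our two positive examples use known Markov kernels: this one, and its analogue on graphs (Bolin et al., 2024). Our contribution is the converse direction, in which we assume nothing about which weights change except that their number is bounded.

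The closest negative result we know is due to Fefferman et al. (2014). They show that extension operators from finite sets to the Sobolev space $L^{2,p}(\mathbb R^2)$, $p>2$, cannot have uniformly bounded norm while using boundedly many data values at each point. Their result concerns near-optimal linear interpolation in particular spaces. Ours concerns the SVM for all continuous, strictly positive definite kernels.

Moving interpolation points to obtain an obstruction goes back to Mairhuber (1956). We also use a fixed point argument familiar from market equilibrium (Debreu, 1956), and a theorem of Blagojević and Ziegler (2014) developed for convex equipartitions (see also Karasev et al., 2014).

## 3. Exact Updating for General Kernels

We first define the update number and give an example in which it is finite. We then prove the lower bounds.

### 3.1 Preliminaries and Notations

A *kernel* on $\mathcal X\subseteq\mathbb R^d$ is assumed to be continuous and strictly positive definite. Thus $\Phi(x)=\kappa(x,\cdot)$ depends continuously on $x$, and distinct points have linearly independent images in $\mathcal H_\kappa$.

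Fix $C\in(0,\infty]$, where $C=\infty$ is the hard margin. For a sample $S=\{(x_i,y_i)\}$ with distinct instances and labels $\pm1$, the SVM weights $\alpha$ uniquely maximize

$$D(\alpha)=\sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_i\Phi(x_i)\Big\|^2,\qquad 0\le\alpha_i\le C.$$

With $f=\sum_i\alpha_iy_i\Phi(x_i)$, they are characterized by

$$\alpha_i>0\ \Rightarrow\ y_if(x_i)\le1,\qquad \alpha_i<C\ \Rightarrow\ y_if(x_i)\ge1.\tag{1}$$

The classifier $f$ uniquely minimizes $\frac12\|f\|^2+C\sum_i[1-y_if(x_i)]_+$, where the losses become constraints if $C=\infty$.

A *trial* consists of a sample $S$ and an example $(x_a,y_a)$ with a new instance. We write $\alpha,f$ for the solution before the insertion, with $\alpha_a=0$, and $\alpha',f'$ for the solution after it. The update number is

$$u(\kappa,C)=\sup_{\text{trials}}\big|\{i:\alpha_i'\ne\alpha_i\}\big|.$$

Let $\ell_i=1-y_if(x_i)$. Changing the weights by $\delta$ improves the dual objective by

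$$h(\delta)=\sum_i\delta_i\ell_i-\frac12\Big\|\sum_i\delta_iy_i\Phi(x_i)\Big\|^2.\tag{2}$$

For feasible $\delta$, condition (1) gives $\delta_i\ell_i\le0$ for every old example. Let $\Delta_k$ be the maximum of $h$ over feasible $\delta$ with at most $k$ nonzero entries, and let $\Delta_\infty$ be the improvement of retraining.

We will repeatedly use the following continuity property.

**Lemma 1** *Consider a sequence of samples with fixed labels and convergent Gram matrices. If $C=\infty$, assume that the limit of $\|\sum_i\alpha_iy_i\Phi(x_i)\|^2$ is positive for every nonzero $\alpha\ge0$. Then the optimal weights are bounded, and all their limit points maximize the limiting dual.*

*In particular, suppose that the instances converge and, if $C=\infty$, that no two with opposite labels have the same limit. Then $f$ converges to the classifier of the limiting sample. The sum of $\alpha_iy_i$ over the instances tending to a point $x$ converges to the coefficient of $\Phi(x)$ in that classifier.*

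**Proof** If $C=\infty$, the inequality $D(\alpha)\ge0$ eventually gives $\sum_i\alpha_i\ge c(\sum_i\alpha_i)^2$ with a fixed $c>0$. Hence the weights are bounded for every $C$, and optimality passes to the limit. All maximizers of the limiting dual give the same classifier, because the squared norm is strictly convex. Linear independence determines its coefficients. ■

### 3.2 Motivation

For the Laplace kernel on the line, one more update than DUOL makes is enough to reproduce the SVM. The weights depend only on the conflicts between neighbours.

**Proposition 1** *Let $\kappa(x,x')=e^{-b|x-x'|}$ on $\mathbb R$ with $b>0$, and let $C=\infty$. For $x_1<\dots<x_n$, put $w_i=y_iy_{i+1}\kappa(x_i,x_{i+1})$ and $w_0=w_n=0$. Then*

$$\alpha_i=\frac1{1+w_{i-1}}+\frac1{1+w_i}-1.\tag{3}$$

*Consequently $u(\kappa,\infty)\le3$. Moreover, $\Delta_2\ge\Delta_\infty/2$ in every trial.*

**Proof** The inverse of the matrix $(y_iy_j\kappa(x_i,x_j))$ is well known to be tridiagonal. Its diagonal entries are $(1-w_{i-1}^2)^{-1}+(1-w_i^2)^{-1}-1$, and its adjacent entries are $-w_i/(1-w_i^2)$. Its row sums are (3). They are positive because $|w_i|<1$, and they give every example margin one. Thus (1) holds, and an insertion affects only the new example and its neighbours.

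Let $w,w'$ be the conflicts of the new example with its neighbours, with $|w|\ge|w'|$ and with value zero for a missing neighbour. The vector $\alpha'-\alpha$ is $\ell_a$ times column $a$ of the inverse for the enlarged sample. Therefore

$$\Delta_\infty=\frac{\ell_a^2}{2}\Big(\frac1{1-w^2}+\frac1{1-w'^2}-1\Big)\le\frac{\ell_a^2}{1-w^2}.$$

Give the new example weight $\ell_a/(1-w^2)$, and change the weight of its nearer neighbour by $-w\ell_a/(1-w^2)$. This is feasible, since retraining changes that neighbour by the same amount. The improvement is $\ell_a^2/(2(1-w^2))$. ■

The example works because two points can cut off an instance from the rest of the line. We show next that the shape of the domain constrains every kernel in this way.

### 3.3 The Update Number for a Hard Margin

An *$m$-star* is a union of $m$ arcs that have a common endpoint and are otherwise disjoint.

**Theorem 1** *Let $\mathcal X$ contain an $m$-star with $m\ge2$, let $\kappa$ be any kernel, and let $C=\infty$. For any positive $p_1,\dots,p_m$ with sum one, there is a trial with $m$ old examples in which the new example is misclassified and*

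$$\alpha_i'-\alpha_i=\tau p_i\qquad(i=1,\dots,m)$$

*for some $\tau>0$. In particular, $u(\kappa,\infty)\ge m+1$.*

**Proof** Let $x_a$ be the centre of the star, with label $-1$, and put $\kappa_a=\kappa(x_a,x_a)$. Parametrize the arcs by $c_i:[0,1]\to\mathcal X$ with $c_i(0)=x_a$. Shorten them so that $\kappa_a/2\le\kappa\le2\kappa_a$ on the star. For positive $t_1,\dots,t_m$ with sum one, take the old examples $x_i=c_i(t_i)$, all labelled $+1$. Then $f(x_a)>0$, so the new example is misclassified.

We first compare total weights. For a hard margin, (1) shows that the sum of all weights equals the squared norm of the classifier. Before the insertion, $2\Phi(x_a)/\kappa_a$ satisfies the margin constraints, so $\sum_i\alpha_i\le R:=4/\kappa_a$. After it, put $W=\sum_{i=1}^m\alpha_i'$. Since $f'(x_a)=-1$ and $f'(x_i)\ge1$,

$$\alpha_a'\le\frac1{\kappa_a}+2W,\qquad W+\alpha_a'=\|f'\|^2\ge\frac4{\min_i\|\Phi(x_i)-\Phi(x_a)\|^2}.\tag{4}$$

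Thus $W\to\infty$ whenever some $x_i$ tends to $x_a$. Shorten the arcs again so that $W>R$ for all $t$.

The functions $e_i(t)=(\alpha_i'-\alpha_i)/p_i$ are continuous by Lemma 1. For $0<\varepsilon<1/m$, let $\Sigma_\varepsilon=\{t:t_i\ge\varepsilon,\ \sum_it_i=1\}$. Apply Brouwer's theorem to the map sending $t$ to the Euclidean projection of $t+e(t)$ onto $\Sigma_\varepsilon$. A fixed point $t^\varepsilon$ maximizes the linear function $\langle e(t^\varepsilon),\cdot\rangle$ on $\Sigma_\varepsilon$. At this point, therefore,

$$t_j^\varepsilon>\varepsilon\quad\Rightarrow\quad e_j=\max_ie_i\ge\sum_ip_ie_i\ge W-R>0.\tag{5}$$

If, for some $\varepsilon$, all coordinates of $t^\varepsilon$ exceed $\varepsilon$, the theorem follows.

Otherwise, choose a sequence $\varepsilon\to0$ along which $t^\varepsilon$ converges to some $t^*$. This point has a zero coordinate, so $W\to\infty$. By (4), we have $\|f'/W\|\to0$, and we may assume that the ratios $\alpha_i'/W$ and $\alpha_a'/W$ have limits $q_i$ and $q_a$. Hence

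$$\sum_{i=1}^mq_i\Phi(c_i(t_i^*))-q_a\Phi(x_a)=0.$$

Choose $j$ with $t_j^*>0$. The point $c_j(t_j^*)$ differs from all other points in this identity, so $q_j=0$. But (5) gives $\alpha_j'\ge p_j(W-R)$ for small $\varepsilon$, so $q_j\ge p_j>0$. This is a contradiction. ■

An arc is a $2$-star, so double updating is not exact for any kernel on a domain containing an arc. A disc contains $m$-stars for all $m$, so every kernel on it has infinite update number. In the other direction, we have the following.

**Proposition 2** *Every finite connected graph with $E\ge1$ edges, viewed as a union of arcs, carries a kernel with $u(\kappa,\infty)\le2E+1$. On an $m$-star with $m\ge2$, this kernel has update number $m+1$.*

**Proof** Identify each edge with $[0,1]$. Take the space of continuous functions that belong to $H^1$ on each edge, with $\|g\|^2=\int(g^2+\dot g^2)$. Its kernel is continuous because its unit ball is bounded and equicontinuous. It is strictly positive definite because arbitrary values on a finite set can be interpolated.

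Clipping a function to $[-1,1]$ preserves the margin constraints and does not increase the norm. By uniqueness, the SVM classifier therefore interpolates the labels. In any trial, $g=f'-f$ thus vanishes at the old instances. It lies in the span of the feature vectors of the enlarged sample, so it has the least norm among functions with the same values on that sample.

Remove the old instances from the graph, and let $U$ be the component containing $x_a$. Setting $g$ to zero outside $U$ preserves its values on the sample and does not increase its norm. Hence $g$ already vanishes outside $U$.

If an old instance $x_i$ is not in $\partial U$, choose a function $\chi$ in the space that equals one at $x_i$ and vanishes on $U$ and at the other instances. Then $y_i(\alpha_i'-\alpha_i)=\langle g,\chi\rangle=0$. Finally, $\partial U$ has at most two points on each edge, and at most $m$ points in an $m$-star. Theorem 1 gives equality for the star. ■

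Together, the two results settle the existence question for polyhedra.

**Corollary 1** *A finite connected simplicial complex carries a kernel with finite hard-margin update number if and only if its dimension is at most one.*

### 3.4 Cumulative Updates and Dual Improvement

We now allow finite $C$, as in DUOL, and assume that $\mathcal X$ contains a *disc*, meaning a subset homeomorphic to $\mathbb R^2$. We use the following published result.

**Lemma 2** (Blagojević and Ziegler, 2014, Theorem 1.2) *Let $n$ be a prime power. Consider a continuous map from the ordered $n$-tuples of distinct points of a disc to $\mathbb R^n$ that commutes with permutations of the indices. At some tuple, all its coordinates are equal.*

The cited theorem states that there is no such map into the unit sphere of $\{v\in\mathbb R^n:\sum_iv_i=0\}$. Subtracting the mean and normalizing gives the form above.

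Both proofs below start from the same construction. Choose two nearby points of the disc, and name them $x_0,x_a$ so that $\kappa_0:=\kappa(x_0,x_0)\ge\kappa_a:=\kappa(x_a,x_a)$. Continuity and the strict Cauchy–Schwarz inequality give

$$0<\kappa(x_0,x_a)<\kappa_0.\tag{6}$$

Let $S$ consist of $n$ positive examples in a small disc $B$ around $x_0$, where $nC>1/\kappa_0$ and $x_a\notin B$. By Lemma 1, as $B$ shrinks with $n$ fixed,

$$\sum_i\alpha_i\to1/\kappa_0,\qquad f\to\Phi(x_0)/\kappa_0,\tag{7}$$

uniformly over the positions of the examples.

**Theorem 2** *Let $\mathcal X$ contain a disc, let $\kappa$ be any kernel, and let $C<\infty$. For every sufficiently large $T$, there is a sequence of $T$ examples with distinct instances along which the SVM makes at least $2T^2/9$ weight changes.*

**Proof** Let $n$ be a power of two in $[T/3,2T/3]$, and insert $(x_a,-1)$ into the sample above.

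Consider first the limiting problem in which all old instances equal $x_0$. The new example is misclassified, so $\alpha_a'>0$. Let $W$ be the total old weight after the insertion. By (1), either $W=nC$ or $W\kappa_0-\alpha_a'\kappa(x_0,x_a)\ge1$. In both cases, $W>1/\kappa_0$.

For small enough $B$, it follows that the insertion increases the total old weight for every placement in $B$. By (6) and (7), we may also assume $0<f(x_a)<1$. Apply Lemma 2 to the map $(x_1,\dots,x_n)\mapsto(\alpha_i'-\alpha_i)_{i\le n}$. It yields a sample in which all $n$ weights increase by the same positive amount.

We next make this change recur. We have $f'(x_a)\ge-1$ because $\alpha_a'>0$. Adding the optimality inequalities for the two primal problems shows that the new example has no larger loss under $f'$ than under $f$. Hence $f'(x_a)\le f(x_a)$, and both values lie in $[-1,1]$.

A pair of examples $(x_a,-1),(x_a,+1)$ adds

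$$C\big([1+g(x_a)]_++[1-g(x_a)]_+\big)$$

to the primal objective of a classifier $g$. This term is minimal whenever $|g(x_a)|\le1$, so adding such pairs changes neither solution. If we present $S$ and then alternate the labels $-1,+1$ at $x_a$, the classifier therefore alternates between $f'$ and $f$. Each of these $T-n$ trials changes all $n$ weights of $S$.

By Lemma 1, this remains true when the copies of $x_a$ are replaced by distinct points sufficiently close to it. The number of changes is at least $n(T-n)\ge2T^2/9$. ■

Even when many weights change, a few of them might account for most of the dual improvement, as in Proposition 1. On a disc, no kernel guarantees this either.

**Theorem 3** *Let $\mathcal X$ contain a disc, let $\kappa$ be any kernel, and let $C\in(0,\infty]$. For every $k\ge1$ and $\varepsilon>0$, there is a trial with $0<\Delta_k\le\varepsilon\Delta_\infty$.*

**Proof** Work in a disc on which $0<c_0\le\kappa(x,x)\le c_1$, and put $M=2/(\varepsilon c_0)$. Define

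$$r=\|\Phi(x_0)-\Phi(x_a)\|,\qquad \ell=1-\kappa(x_0,x_a)/\kappa_0,$$

so that $0<\ell\le r/\sqrt{c_0}$. Choose $x_0,x_a$ so close that $Mr^2\le1$ and $M\ell<\min(C,1/c_1)$.

Let $n\to\infty$ through powers of two. For each $n$, apply Lemma 2 to the old weight vector to obtain a sample in a disc $B_n$ whose weights all equal some $\beta_n$. By (7), the discs can be taken to shrink so fast that $n\beta_n\to1/\kappa_0$ and $f\to\Phi(x_0)/\kappa_0$. Insert $(x_a,+1)$. Then $\ell_a\to\ell$. For large $n$, we have $0<\beta_n<C$, so $\ell_i=0$ for all old examples.

Retraining can give weight $M\ell$ to the new example and remove $M\ell/n$ from each old one. By (2),

$$\liminf\Delta_\infty\ge M\ell^2-\tfrac12M^2\ell^2r^2\ge\frac{\ell^2}{\varepsilon c_0}.$$

Now let $\delta$ be feasible with at most $k$ nonzero entries. For large $n$, each old example satisfies $\delta_i\ge-\beta_n$ and $0<\kappa(x_i,x_a)<\kappa_0$. Consequently,

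$$\Big\langle\sum_i\delta_i\Phi(x_i),\Phi(x_a)\Big\rangle\ge\kappa_a(\delta_a-\eta_n),\qquad \eta_n=k\beta_n\kappa_0/\kappa_a\to0.$$

The Cauchy–Schwarz inequality gives

$$h(\delta)\le\delta_a\ell_a-\frac{\kappa_a}2[\delta_a-\eta_n]_+^2\le\eta_n\ell_a+\frac{\ell_a^2}{2\kappa_a}.$$

Thus $\limsup\Delta_k\le\ell^2/(2c_0)$. Also $\Delta_k>0$, since $\ell_a>0$. Any sufficiently large $n$ proves the claim. ■

## 4. Exact Updating for Translation-Invariant Kernels

Topology leaves the line open. Besides the Laplace kernel, natural candidates there include compactly supported kernels and Matérn kernels of half-integer smoothness, whose processes are Markov once derivatives are included in the state. The following theorem excludes all of them.

**Theorem 4** *Let $\kappa(x,x')=\varphi(x-x')$ be a kernel on $\mathbb R^d$ with $\varphi(0)=1$ and $\varphi(x)\to0$ as $|x|\to\infty$. Let $C\in(1,\infty]$. Then*

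$$u(\kappa,C)=\begin{cases}3&\text{if }d=1,\ C=\infty,\text{ and }\varphi(x)=e^{-b|x|}\text{ for some }b>0,\\ \infty&\text{otherwise.}\end{cases}$$

The proof is in Appendix A. Its main idea is to take, within a suitable family, a trial that changes as many weights as possible. Adding a distant old example barely disturbs those changes, so by maximality its own weight cannot change. This gives an exact identity for the tail of $\varphi$, and applying the identity to three families of samples determines $\varphi$.

In particular, allowing four or more updates per trial makes no further kernel in this class exactly updatable. A finite weight bound destroys exact locality even for the Laplace kernel, because a weight that reaches $C$ passes the remaining influence on to the examples behind it.

## 5. Discussions and Future Directions

Both standing assumptions on the kernel are needed. If $\iota:\mathbb R^d\to\mathbb R$ is a Borel injection, Proposition 1 applies to $e^{-|\iota(x)-\iota(x')|}$, which is discontinuous for $d\ge2$. For a kernel of finite rank $r$, Carathéodory's theorem represents each hard-margin solution with at most $r$ examples, so $2r$ changes per trial suffice on separable data.

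Our lower bounds are worst-case statements about updates from the exact optimum. They do not bound the number of mistakes, and they do not exclude tracking the SVM within a fixed tolerance. The trial in Theorem 3 has positive hinge loss, and hence triggers an update in DUOL, but it is correctly classified. For $1\le C<\infty$ and $\kappa(x,x)\le1$ this is unavoidable, since on a mistake $\Delta_1\ge\ell_a/2$ and $\Delta_\infty\le C\ell_a$.

Three questions remain open. First, does Theorem 2 hold for $C=\infty$? Second, is the update number infinite for every kernel on an arc when $C$ is finite? Third, what is the least update number on a general graph? We have determined it only for stars, including the arc.

## 6. Conclusions

We asked when a bounded number of auxiliary examples can do the work of retraining an SVM. With a hard margin, suitable kernels exist on graphs, and the Laplace kernel on the line needs exactly three updates per trial. It is the only such kernel among translation-invariant kernels vanishing at infinity. Once the domain contains a disc, no continuous, strictly positive definite kernel makes boundedly many updates exact, or even guarantees them a fixed share of the dual improvement.

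## Appendix A. The Proof for Theorem 4

For $d\ge2$, the result follows from Theorems 1 and 2. Proposition 1 and Theorem 1 give the value three. It remains to take $d=1$, assume $u(\kappa,C)<\infty$, and show that $\varphi$ is exponential and $C=\infty$. Note that $\varphi$ is even.

### A.1 An Identity from a Maximal Trial

For finite $J\subset\mathbb R$, let $K_J$ be its Gram matrix, and define

$$k_J(a)=(\varphi(x-a))_{x\in J},\qquad\lambda(a,J)=K_J^{-1}k_J(a).$$

The entries of $\lambda(a,J)$ are the coefficients of the projection of $\Phi(a)$ onto the span of $\Phi(J)$.

Call $J$ *free* if all entries of $K_J^{-1}\mathbf 1$ lie in $(0,C)$. The empty set is free. By (1), these entries are then the SVM weights when all labels are $+1$. If $a\notin J$ and both $J$ and $J\cup\{a\}$ are free, inserting $(a,+1)$ leaves the classifier unchanged on $J$. The old weights thus change by $-\alpha_a'\lambda(a,J)$, with $\alpha_a'>0$. Hence the support size of $\lambda(a,J)$ is bounded over all such pairs.

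**Lemma 3** *Let $B=\{0\}$, or let $B=\{0,s\}$ with $s>0$ and $\varphi(s)\ge0$. Let $L\ge0$, and let $G$ be a dense subset of $(L,\infty)$. There is a finite, possibly empty, union $J$ of translates of $B$, arranged from left to right with gaps in $G$, such that*

$$\varphi(t-a)=k_J(a)^TK_J^{-1}k_J(t)\qquad(a\in I,\ t>t_0)\tag{8}$$

*for some $t_0$ and some nondegenerate interval $I$ lying more than $L$ to the left of $J$.*

**Proof** Consider pairs $(a,J)$ in which $J$ has the stated form, $a$ lies more than $L$ to its left, and both $J$ and $J\cup\{a\}$ are free. The pair $(0,\emptyset)$ qualifies. Choose a pair $(a_0,J)$ that maximizes the support size of $\lambda$. There is a compact interval $I$ around $a_0$ on which the pair continues to qualify and the nonzero entries of $\lambda(a_0,J)$ remain nonzero.

Let $J_t=J\cup(t+B)$. As $t\to\infty$, the Gram matrices of $J_t$ and $J_t\cup\{a\}$ approach block diagonal matrices, uniformly for $a\in I$. The set $B$ is free, since its weights are $1$ or $1/(1+\varphi(s))$. Thus, for all large $t$ for which the new gap belongs to $G$, the pair $(a,J_t)$ qualifies and retains all the old nonzero entries.

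By maximality, $\lambda(a,J_t)$ vanishes on $t+B$. The projections of $\Phi(a)$ onto the spans of $\Phi(J)$ and $\Phi(J_t)$ therefore coincide. The residual is orthogonal to $\Phi(t)$, which is (8). Continuity and the density of $G$ extend the identity to all large $t$. ■

### A.2 The Tail Is a Nonzero Exponential Polynomial

Apply Lemma 3 with $B=\{0\}$, $L=0$ and $G=(0,\infty)$, and put $m=|J|$. On $(t_0,\infty)$, the functions $\varphi(\cdot-a)$, $a\in I$, lie in a space of dimension at most $m$.

For a smooth $\omega$ supported in $I$, the $m+1$ functions $(\varphi*\omega)^{(i)}=\varphi*\omega^{(i)}$, $0\le i\le m$, lie in the same space. Hence $\varphi*\omega$ satisfies on $(t_0,\infty)$ a homogeneous linear differential equation of order at most $m$ whose constant coefficients form a unit vector.

Let $\omega$ tend to a point mass in the interior of $I$, and pass to a convergent subsequence of coefficient vectors. Then $\varphi$ satisfies a nontrivial equation of this kind on a half-line, in the sense of distributions. Consequently, there are $L>0$ and a real exponential polynomial $P$ (a finite combination of terms $t^je^{\zeta t}$ with $\zeta\in\mathbb C$) such that

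$$\varphi(t)=P(t)\qquad(t>L).\tag{9}$$

Suppose that $P=0$, and let $L_0=\sup\{s:\varphi(s)\ne0\}$. Choose $s\in(L_0/2,L_0)$ such that $\rho=\varphi(s)$ is nonzero and so small that

$$0<\frac{2|\rho|}{1-2|\rho|}<\min(1,C-1).$$

Every finite progression of spacing $s$ has a tridiagonal Gram matrix, and the Neumann series shows that it is free. Write $K_n$ for the matrix of $n$ such points, with $\det K_0=1$. By Cramer's rule, entry $j$ of $\lambda(0,\{s,\dots,ns\})$ is $\pm\rho^j\det K_{n-j}/\det K_n$. All $n$ entries are nonzero, contradicting the bound on the support size. Hence $P\ne0$.

### A.3 The Kernel Is the Laplace Kernel

Let $p\ge1$ be the dimension of the span of the translates of $P$. Choosing a basis gives

$$P(t-x)=\xi(x)^Tv(t),$$

where each of $\xi,v:\mathbb R\to\mathbb R^p$ has linearly independent, real-analytic components. The components are therefore independent on every interval.

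Take any set $J$ provided by Lemma 3 with the $L$ of (9). Let $U$ and $V$ have rows $\xi(x)^T$ and $v(x)^T$ for $x\in J$. For $a\in I$ and large $t$, we have $k_J(a)=V\xi(a)$ and $k_J(t)=Uv(t)$. Identity (8) now gives $V^TK_J^{-1}U=I_p$. In particular, $J$ is nonempty and $K_J^{-1}U$ has rank $p$. Define

$$E=K_J-UV^T,\qquad E_{xy}=\varphi(y-x)-P(y-x).$$

Then $EK_J^{-1}U=0$, so

$$\dim\ker E\ge p.\tag{10}$$

Also, $E_{xy}=0$ whenever $y-x>L$. We use these facts twice.

*Single points.* A nonzero exponential polynomial cannot tend to zero at both $+\infty$ and $-\infty$, so $P$ is not even. By analyticity, $G=\{g>L:P(g)\ne P(-g)\}$ is dense in $(L,\infty)$. Take this $G$ and $B=\{0\}$.

The matrix $E$ is lower triangular, with diagonal $1-P(0)$ and nonzero subdiagonal entries $P(g)-P(-g)$. Its nullity is zero if $P(0)\ne1$, and one if $P(0)=1$. By (10), we have $p=1$ and $P(0)=1$. Since $P$ decays, $P(t)=e^{-bt}$ for some $b>0$.

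*Pairs.* Let $s>0$ satisfy $\varphi(s)\ge0$, and take $B=\{0,s\}$ and $G=(L,\infty)$. Now $E$ is block lower triangular, and every diagonal block equals

$$\begin{pmatrix}0&\varphi(s)-e^{-bs}\\ \varphi(s)-e^{bs}&0\end{pmatrix}.$$

By (10), this block is singular. As $\varphi(s)\le1<e^{bs}$, we obtain $\varphi(s)=e^{-bs}$. In particular, $\varphi$ has no zero. It is therefore positive everywhere, and $\varphi(x)=e^{-b|x|}$ for all $x$.

### A.4 The Margin Is Hard

Rescale so that $b=1$, and suppose $1<C<\infty$. We prove by induction that, for every $n$, there is a trial changing at least $n$ old weights in which, to the right of all instances,

$$f(x)=Fe^{-x},\qquad f'(x)=F'e^{-x},\qquad F'>F\ge0.$$

For $n=0$, insert $(0,+1)$ into the empty sample.

Given such a trial, add the pair $(t,-1),(t+s,+1)$ to its old sample. Put $c(s)=C(1-e^{-s})$, and restrict $s$ to an interval $[s_1,s_2]$ with $s_1>0$ and $c(s_1)<1<c(s_2)$.

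As $t\to\infty$, Lemma 1 shows that the weights outside the pair converge to their previous values, uniformly in $s$, both before and after the insertion. The $n$ changes therefore persist. At and beyond the pair, these weights contribute $F_se^{-x}$ before the insertion and $F_s'e^{-x}$ after it. The coefficients are continuous in $s$ and converge uniformly to $F$ and $F'$. Fix $t$ so large that, for all $s\in[s_1,s_2]$,

$$F_s'>\max(F_s,0),\qquad F_s'e^{-s}+F_s>0,\qquad F_s+Ce^t(e^s-1)>0,\tag{11}$$

and such that $c(s_1)+F_{s_1}'e^{-t-s_1}<1$.

With the other weights held at their optimal values, the weights of the pair solve a strictly concave problem in two variables. By (1), both equal $C$ if and only if

$$c(s)-\Theta e^{-t}\le1\quad\text{and}\quad c(s)+\Theta e^{-t-s}\le1,\tag{12}$$

where $\Theta=F_s$ before the insertion and $\Theta=F_s'$ after it.

After the insertion, the second inequality implies the first. It holds at $s_1$ and fails at $s_2$. Let $s_0$ be the largest value at which it holds, so that $c(s_0)=1-F_{s_0}'e^{-t-s_0}$. By (11), both inequalities in (12) are strict at $s_0$ before the insertion. For $s$ slightly larger than $s_0$, the pair thus has weights $(C,C)$ before the insertion but not after it. At least one further old weight changes.

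At $s=s_0$, the new tail coefficients are $F_s+Ce^t(e^s-1)$ and $F_s'+Ce^t(e^s-1)$. By (11), they are positive and strictly ordered, and by continuity the tail coefficients remain so for $s$ near $s_0$. This completes the induction and contradicts $u(\kappa,C)<\infty$. Hence $C=\infty$. ■
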